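\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\bP{\mathbf P}
\def\mT{\mathbb T}
\def\mR{\mathbb R}
\def\mZ{\mathbb Z}
\def\cJ{\mathcal J}
\def\cC{\mathcal C}
\def\cF{\mathcal F}
\def\ha{\widehat a}
\def\lo{\underline\lambda}
\def\up{\overline\lambda}

\begin{document}

\begin{center}
{\bf\Large Mutual Influence Regression under Unrestricted Endogeneity:\\[3pt]
Honest Confidence Bounds and a Fourier Efficiency Bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In mutual influence regression, actors affect one another through weight matrices obtained by applying a similarity kernel to their attributes. If the errors depend on the same attributes, similar actors behave alike even without influence. We leave this dependence completely unrestricted and assume only that actors are i.i.d.\ within periods and that periods are independent. One period suffices, and no instrument is used. We construct lower and upper confidence bounds for each influence coefficient whose asymptotic coverage is uniform over all such laws.

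We determine their precision for a fixed number of attributes on a torus, when the bandwidth shrinks and the neighborhood size grows polynomially. Suppose that the Fourier transform of the kernel takes a negative value and that the true law is sufficiently smooth, homoskedastic and light tailed. Then both bounds converge at the rate available with exogenous weights. The Fisher information splits in two: the negative part of the transform governs the lower bound, and the positive part governs the upper bound. For Gaussian errors these two constants are the best possible, provided that there is one attribute or that the true errors are exogenous. For a positive definite kernel the conclusion is reversed. Once the neighborhood size is of larger order than the square root of the sample size, no uniformly valid test can detect positive influence in the exogenous Gaussian model with uniform attributes.
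\end{abstract}

\section{Introduction}

Actors with similar attributes tend to have similar responses. Funds of similar size have similar cash flows, and neighboring regions grow at similar rates. The reason may be that the actors influence each other. It may also be that an unobserved cause varies with the attributes. Only the first explanation implies spillovers. Separating the two is the problem of correlated effects (Manski, 1993), or of homophily and contagion (Shalizi and Thomas, 2011).

Let $Y_t\in\mR^n$ contain the responses of $n$ actors in period $t=1,\ldots,T$. Fan, Lan, Zou and Tsai (2022) proposed the mutual influence regression (MIR) model
\begin{equation}\label{model}
Y_t=\big(\lambda_1W_1^{(t)}+\cdots+\lambda_dW_d^{(t)}\big)Y_t+\epsilon_t ,
\end{equation}
where $W_k^{(t)}$ is a row-normalized kernel matrix computed from the $k$-th attribute. This model is especially exposed to correlated effects, because the attributes determine the network completely. Following Qu and Lee (2015), Section 4 of Fan et al.\ (2022) assumes that the conditional mean of the error is linear in the attributes. In their fund data, this adjustment moves the coefficient of past return from $0.569$ to $0.116$. Since the model for endogeneity matters this much, two questions arise. (i) Can influence be established when nothing is assumed about how the errors depend on the attributes? (ii) If so, exactly how much precision is lost?

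Earlier methods use additional structure. Johnsson and Moon (2021), Auerbach (2022) and McFowland and Shalizi (2023) control for latent traits recovered from a random network, under regularity conditions on how the traits enter. Jochmans (2023) allows general endogenous links, using instruments built from covariates and many independent networks. Lee (2007) and Graham (2008) use variation in group size. In regression with spatial confounding, Guan et al.\ (2023) work in the frequency domain, as we do, but restrict how confounding varies with frequency. Hayes and Levin (2024) and Wang and Jadbabaie (2025) show that large neighborhoods can make identified peer effects hard to estimate.

The closest in spirit are two tests based on inequalities. Ver Steeg and Galstyan (2013) derive inequalities that every latent homophily model for repeated binary outcomes must satisfy. Hutter (2022) tests whether one exchangeable discrete sample could be i.i.d. Our starting point is the classical fact that conditionally i.i.d.\ variables cannot be negatively correlated (see Kingman, 1978). In the present model it says that a confounder can add power to the residuals at any frequency but cannot remove power. Positive influence does remove power wherever the Fourier transform $\ha$ of the kernel is negative.

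Our contribution has two parts. The first answers question (i). We construct confidence bounds whose asymptotic coverage is uniform over all joint laws of attributes and errors, given i.i.d.\ actors and independent periods (Theorem 1). No smoothness or moment condition is needed for coverage. If $\ha$ takes a negative value and the true law is smooth, homoskedastic and light tailed, the bounds are asymptotically normal at the exogenous rate (Theorem 2). This result is global over the parameter space and allows dependent attributes.

The second part answers question (ii). We find the exact limit on the precision of any uniformly valid bound, and our bounds attain it (Theorem 3). This is proved for Gaussian errors, with one attribute or with exogenous true errors. For the threshold kernel of Fan et al.\ (2022), about $6.7\%$ of the Fisher information at zero influence remains available for showing that influence is positive. For a positive definite kernel, such as the untruncated Gaussian or exponential kernel, the share is zero. With such a kernel, uniform attributes, exogenous Gaussian errors and large neighborhoods, even a fixed positive influence cannot be detected (Theorem 4). This parallels Bartlett's (1964) observation that clustering and heterogeneity can generate the same point process. To our knowledge, neither the efficiency bound nor this dichotomy was known for spatial autoregressions. Theorems 2--4 take $d$ fixed, the attributes on a torus, and the neighborhood size growing polynomially.

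Section 2 introduces the model and the confidence bounds. Section 3 gives the efficiency bound and the impossibility result, and Section 4 concludes. Conditions and proofs are in the Appendix.

\section{Model and Honest Confidence Bounds}

\subsection{Model and Notation}

Actor $i$ in period $t$ has attributes $Z_{it}=(Z_{1it},\ldots,Z_{dit})$, each in the torus $\mT^p=[0,1)^p$. The integers $d$ and $p$ are fixed. Scalar attributes have $p=1$, and locations have $p=2$. We write $|\cdot|$ for the maximum norm and for the corresponding distance on the torus.

Let $a$ be an even probability density on $\mR^p$, let $\phi$ be a bandwidth, and put $a_\phi(x)=\sum_{v\in\mZ^p}a\{(x+v)/\phi\}$. The matrix $W_k^{(t)}$ is the row-normalized version of the matrix with zero diagonal and off-diagonal entries $a_\phi(Z_{kit}-Z_{ki't})$. Zero rows are left unchanged. The true coefficient $\lambda_0$ in (\ref{model}) lies in $\Lambda=\{\lambda:\|\lambda\|_1<1-\varsigma\}$ for a fixed $\varsigma>0$. Define
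\[
N=nT,\qquad m=n\phi^p,\qquad M=N/m .
\]
Thus $m$ is the order of the neighborhood size, and $M^{-1/2}$ is the usual rate with exogenous weights (Lee, 2004). Limits are taken as $N\to\infty$, and $T=1$ is allowed.

Our only maintained assumption is the following.
\begin{itemize}
\item[(S)] The pairs $(Z_{it},\epsilon_{it})$ are independent, and those of period $t$ have a common law $P_t$.
\end{itemize}
The laws $\bP=(P_1,\ldots,P_T)$ are arbitrary and may change with $N$. Fix $\alpha\in(0,1/2]$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A statistic $\lo_k$ is an \emph{honest lower bound} if
\[
\limsup_{N\to\infty}\ \sup_{\lambda_0\in\Lambda}\ \sup_{\bP}\ \Pr\nolimits_{\lambda_0,\bP}(\lo_k>\lambda_{0k})\le\alpha .
\]
Honest upper bounds and honest tests are defined in the same way. Coverage is preserved under mixtures over $\bP$. Hence honesty also covers errors containing a shock $g_t(Z_{it})$, where $g_t$ is any random field drawn independently of the actors.

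Let $\ha(\omega)=\int a(x)\cos(2\pi\omega^\top x)\,dx$. We call the kernel positive definite if $\ha\ge0$ everywhere. With $x_\pm=\max(\pm x,0)$, define
\begin{equation}\label{info}
I_k^{\pm}=2\int_{\mR^p}\frac{\{\ha(\omega)_\pm\}^2}{\{1-\lambda_{0k}\ha(\omega)\}^2}\,d\omega .
\end{equation}
With exogenous $N(0,\sigma^2)$ errors, the Fisher information for $\lambda_k$ is asymptotic to $M(I_k^++I_k^-)$; see Appendix D.

\subsection{Construction and Coverage}

Put $L=\lceil\log N\rceil$. Partition $\mT^p$ into cubes of side $h=1/\lceil 1/(L\phi)\rceil$. A \emph{block} $b=(t,Q)$ consists of a period and a cube, so there are $G=Th^{-p}$ blocks. We use the frequencies
\[
\cJ=\{j\in\mZ^p:0<|j|\le L\log L\},\qquad \omega_j=j\phi/h,\qquad \ha_j=\ha(\omega_j).
\]
In each period, the first $n_0=\lceil n/L\rceil$ actors are \emph{reserved} for centering.

Fix an attribute $k$ and a candidate $\lambda$, and form the residuals $e_t(\lambda)=Y_t-\sum_l\lambda_lW_l^{(t)}Y_t$. Let $\bar Z_{it}$ be $Z_{it}$ with its $k$-th attribute replaced by the center of its cube. For $i>n_0$, let $\bar e_{it}$ be the average residual of the reserved actors $i'$ with $|\bar Z_{i't}-\bar Z_{it}|\le\rho$, where $\rho=\phi^{1/(2d)}$. An empty average is zero. Set
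\[
\tilde e_{it}=(e_{it}-\bar e_{it})\,1\{|e_{it}-\bar e_{it}|\le L^2\}.
\]
For $b=(t,Q)$, write $i\in b$ if $i>n_0$ and $Z_{kit}\in Q$, and let $n_b$ count these actors. Define
\begin{equation}\label{U}
U_{kbj}(\lambda)=\frac1{n_b}\sum_{i\ne i'\in b}\tilde e_{it}\tilde e_{i't}\cos\{2\pi j^\top(Z_{kit}-Z_{ki't})/h\},
\end{equation}
with the value zero if $n_b\le1$. This is a local periodogram minus its white noise level.

At $\lambda_0$, the mean of $U_{kbj}$ is nonnegative for every $\bP$. At a nearby $\lambda$ and a smooth $\bP$, it is approximately $2\sigma^2(\lambda_{0k}-\lambda_k)\ha_j/(1-\lambda_{0k}\ha_j)$, where $\sigma^2$ is the conditional error variance. Thus frequencies with $\ha_j<0$ can refute values of $\lambda_k$ that are too small. Frequencies with $\ha_j>0$ can refute values that are too large.

We first discard distant candidates, keeping
\[
\cC=\Big\{\lambda\in\Lambda:\ \sum_bU_{kbj}(\lambda)\ge-L^{p+5}G^{1/2}\ \text{ for all }k\le d\text{ and }j\in\cJ\Big\}.
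\]
We then combine frequencies:
\[
U_{kb}^\pm(\lambda)=\sum_{j\in\cJ}\frac{(\ha_j)_\pm}{1-\lambda_k\ha_j}U_{kbj}(\lambda),\qquad
S_k^\pm(\lambda)=\sum_bU^\pm_{kb}(\lambda)+z_\alpha\Big\{\sum_bU_{kb}^\pm(\lambda)^2\Big\}^{1/2}+G^{2/5}.
\]
The confidence bounds are
\begin{equation}\label{bounds}
\lo_k=\inf\{\lambda_k:\lambda\in\cC,\ S_k^-(\lambda)\ge0\},\qquad
\up_k=\sup\{\lambda_k:\lambda\in\cC,\ S_k^+(\lambda)\ge0\},
\end{equation}
where $\inf\emptyset=1$ and $\sup\emptyset=-1$.

\begin{theorem}
Assume (S), the kernel condition (C1) in Appendix A, and $\phi\le N^{-c_0}$ for some $c_0>0$. Then $\Pr(\lambda_0\in\cC)\to1$ uniformly in $\lambda_0$ and $\bP$, and the bounds (\ref{bounds}) are honest.
\end{theorem}

The proof uses only that the residuals at $\lambda_0$ equal the errors. The theorem therefore remains true for bounded $m$ and for any observed weight matrices, including those without wrap-around.

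\subsection{Limiting Distribution}

Precision requires conditions on the true law. They are listed as (C2)--(C4) in Appendix A. In brief, $m$ grows polynomially, the attribute density is bounded above and below, and this density and $E(\epsilon\mid Z)$ are H\"older continuous with a bandwidth restriction. The errors have constant conditional variance and exponential tails. For example, with $T=p=1$ and Lipschitz functions, the restriction is $n^{c}\le m\le n^{3/5-c}$ for some $c>0$.

\begin{theorem}
Assume (S) and (C1)--(C4), let $\lambda_0\in\Lambda$ be fixed, and suppose that $\ha$ takes a negative value. Then $\sup_{\lambda\in\cC}|\lambda-\lambda_0|\to_p0$. For each $k$,
\[
(MI_k^-)^{1/2}(\lambda_{0k}-\lo_k)\qquad\text{and}\qquad (MI_k^+)^{1/2}(\up_k-\lambda_{0k})
\]
converge jointly in distribution to independent $N(z_\alpha,1)$ variables.
\end{theorem}

\noindent\textbf{Remark 1.} With $\alpha=1/2$, the two bounds are asymptotically independent estimators of $\lambda_{0k}$. Average them with weights proportional to plug-in estimates of $I_k^-$ and $I_k^+$. The result has asymptotic variance $\{M(I_k^++I_k^-)\}^{-1}$. Under the conditions of Theorem 2, an unknown nonlinear function $E(\epsilon\mid Z)$ thus costs nothing in point estimation, relative to the exogenous Gaussian model.

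\section{Efficiency Bound and Impossibility}

\subsection{The Exact Cost of Honesty}

Each bound in Theorem 2 uses only part of the information. The next theorem shows that no honest procedure can use more.

\begin{theorem}
Assume (S) and (C1)--(C4), with errors that are normal given the attributes, and let $\lambda_0\in\Lambda$ be fixed. Suppose that $d=1$, or that $E(\epsilon_{it}\mid Z_{it})$ is constant in each period. Then, for all honest bounds $\lo_k'$ and $\up_k'$ and every $\tau>0$,
\begin{align*}
\limsup_{N\to\infty}\Pr\big(\lo_k'>\lambda_{0k}-\tau M^{-1/2}\big)&\le\Phi\{\tau(I_k^-)^{1/2}-z_\alpha\},\\
\limsup_{N\to\infty}\Pr\big(\up_k'<\lambda_{0k}+\tau M^{-1/2}\big)&\le\Phi\{\tau(I_k^+)^{1/2}-z_\alpha\}.
\end{align*}
If $\ha$ takes a negative value, the bounds (\ref{bounds}) attain both limits for every $\tau$.
\end{theorem}

The least favorable laws keep the same attribute density and the same normal noise. They only add to $E(\epsilon\mid Z)$ a uniformly small random function that varies on the scale of the bandwidth. Since $\ha(0)=1$, we always have $I_k^+>0$. Hence, in the setting of Theorem 3, a lower bound with full exogenous efficiency is never honest.

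Consider the kernel $\exp(-x^2)1\{|x|<\phi\}$ of Fan et al.\ (2022). After rescaling by $\phi$ and normalizing, it converges to the uniform density on $(-1,1)$, as Condition (C1) permits. The limit has $\ha(\omega)=\sin(2\pi\omega)/(2\pi\omega)$. At $\lambda_{0k}=0$,
\[
\frac{I_k^-}{I_k^++I_k^-}=\frac2\pi\sum_{r\ge1}\int_{(2r-1)\pi}^{2r\pi}\frac{\sin^2x}{x^2}\,dx\approx0.067 .
\]
The best honest lower bound then has about $3.9$ times the exogenous standard error. For the upper bound the factor is below $1.04$.

\subsection{Positive Definite Kernels}

If $\ha\ge0$, then $I_k^-=0$, and Theorem 3 rules out an informative lower bound at rate $M^{-1/2}$. A stronger statement holds. Let $\bP^0$ be the law under which the attributes are uniform on $\mT^{pd}$ and the errors are $N(0,1)$, independently of the attributes.

\begin{theorem}
Assume (C1), (C2) and $\ha\ge0$. There is a constant $C$ such that, uniformly over $\lambda_0\in\Lambda$ with nonnegative coordinates and over all tests $\varphi$,
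\[
E_{\lambda_0,\bP^0}\,\varphi\ \le\ \sup_{\bP}E_{0,\bP}\,\varphi+C\|\lambda_0\|_1N^{1/2}/m+o(1).
\]
\end{theorem}

\begin{corollary}
Assume (C1), (C2) and $m/N^{1/2}\to\infty$, with a fixed kernel. Fix a nonzero $\lambda_0\in\Lambda$ with nonnegative coordinates. An honest test of $\lambda=0$ whose power at $(\lambda_0,\bP^0)$ tends to one exists if and only if the kernel is not positive definite.
\end{corollary}

Indeed, Theorem 4 gives necessity. For sufficiency, reject when $0\notin\cC$ and apply Theorems 1 and 2; the law $\bP^0$ satisfies (C3) with $\eta=0$.

The Gaussian and exponential kernels are positive definite. A bounded positive definite kernel agrees almost everywhere with a continuous function, so a kernel with a jump is never positive definite. In the setting of Corollary 1, it is therefore the truncation of the Gaussian kernel that makes influence distinguishable from confounding.

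\section{Conclusion}

With i.i.d.\ actors and a known kernel, valid inference on mutual influence needs no model for the endogeneity of the weights. Under the conditions of Theorems 2--4, the sign of the kernel's Fourier transform determines what can be learned, and (\ref{info}) gives the exact cost.

Three problems remain open. The first is the efficiency bound when $d\ge2$ and $E(\epsilon\mid Z)$ is not constant. Theorems 1 and 2 cover this case, but the other attributes may then act as instruments and supply further information. The second is precision with bounded $m$, diverging $d$, or attribute spaces with a boundary. The third is finite-sample calibration. Our tuning constants were chosen to keep the proofs short, and we have not studied them numerically.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Appendix A contains the conditions and four lemmas. Appendices B--E prove Theorems 1--4.

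\subsection*{Appendix A: Technical Conditions and Useful Lemmas}

Let $c_0,C_0,\sigma>0$ and $\beta\in(0,1]$ be fixed.
\begin{itemize}
\item[(C1)] The kernel $a$ is an even probability density with $a(x)\le C_0e^{-|x|/C_0}$. In Theorems 1--3 it may vary with $N$, provided that it converges in $L^1$. Then (\ref{info}) and the sign condition on $\ha$ refer to the limit.
\item[(C2)] $\phi\le N^{-c_0}$ and $m\ge N^{c_0}$.
\item[(C3)] Under $P_t$, the attributes have a density $f_t$ on $\mT^{pd}$ with $C_0^{-1}\le f_t\le C_0$. The function $g_t(z)=E(\epsilon_{it}\mid Z_{it}=z)$ satisfies $|g_t|\le C_0$, and
\[
|f_t(z)-f_t(z')|+|g_t(z)-g_t(z')|\le\eta|z-z'|^\beta ,
\]
where $0\le\eta\le C_0$ and $\eta^4\phi^{4\beta}mN\le N^{-c_0}$.
\item[(C4)] The noise $\nu_{it}=\epsilon_{it}-g_t(Z_{it})$ satisfies $E(\nu_{it}^2\mid Z_{it})=\sigma^2$ and $E(e^{|\nu_{it}|/C_0}\mid Z_{it})\le C_0$.
\end{itemize}
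The lemmas below assume (S) and (C1)--(C4).

\medskip\noindent\textit{Conventions.}
Constants $c,C>0$ may change from line to line. The symbol $\kappa$ stands for $N^{-c}$ with such a $c$, so it absorbs powers of $L$. An event holds with high probability (w.h.p.) if its complement has probability $O(N^{-C})$ for every $C$. We write $X\prec x$ if, for every $c>0$, $|X|\le N^cx$ w.h.p. Such bounds hold simultaneously over actors, periods, blocks and frequencies. Bernstein's inequality shows that a sum of independent variables, each bounded by $B$ and with total variance $v$, differs from its mean by $\prec v^{1/2}+B$.

We stack the periods, so that vectors have length $N$ and matrices are block diagonal, and we drop the index $t$. Sums over actors within a matrix entry refer to one period. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix or vector $A$, ${\rm abs}(A)$ is its entrywise absolute value. A function of the attributes is identified with the vector of its values, and $f_l$ is the marginal density of the $l$-th attribute. Put
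\[
\Delta=I-\sum_l\lambda_{0l}W_l,\qquad R_l=W_l(I-\lambda_{0l}W_l)^{-1},\qquad \gamma=\eta\phi^\beta .
\]
Conditions (C2) and (C3) give
\begin{equation}\label{small}
m^{-1}+m/n+G^{-1}+\rho^\beta\le\kappa,\qquad m\gamma^2\le\kappa M^{-1/2}.
\end{equation}

Fix $k$, and drop it from $U_{kbj}$ and $U_{kb}^\pm$. Let $\psi=\ha/(1-\lambda_{0k}\ha)$ and $\psi_j=\psi(\omega_j)$. The function $\ha$ is bounded, Lipschitz and square integrable. The points $\omega_j$ have spacing $\phi/h\sim1/L$ and fill a cube of side about $2\log L$. Also $G(h/\phi)^p=M$. Hence, for $w\in\{\ha,\psi,\psi_+,\psi_-\}$,
\begin{equation}\label{riemann}
G\sum_{j\in\cJ}w(\omega_j)^2=M\Big\{\int w^2+o(1)\Big\},\qquad G|\cJ|L^{-1/2}=o(M).
\end{equation}

Let $\chi_j(z)=\exp(2\pi{\rm i}j^\top z/h)$, which is well defined on the torus. For $b=(t,Q)$, put $\pi_b=P_t(Z_k\in Q)$. Define matrices $\Pi$ and $\Pi^0$, with rows indexed by $(b,j)$ and supported on period $t$, by
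\[
\Pi_{bj,i}=n_b^{-1/2}\chi_j(Z_{ki})1\{i\in b\},\qquad
\Pi^0_{bj,i}=(n\pi_b)^{-1/2}\chi_j(Z_{ki})1\{Z_{ki}\in Q\}.
\]
W.h.p., $n_b=n\pi_b\{1+O(1/L)\}\asymp mL^p$, and then
\begin{equation}\label{crude}
\|\Pi v\|_\infty\le C(mL^p)^{1/2}\|v\|_\infty\quad\text{for every vector }v .
\end{equation}
Let $\cF$ be generated by all the $\bar Z_i$. Given $\cF$, the $Z_{ki}$ are independent, and each has a density within a factor $1+O(L\gamma)$ of the uniform density on its cube. Therefore
\begin{equation}\label{flat}
|E\{\chi_j(Z_{ki})\mid\cF\}|\le CL\gamma\qquad(j\in\mZ^p,\ j\ne0).
\end{equation}
Finally, write $\bar e=He$, where the rows of $H$ belonging to reserved actors are zero. The matrix $H$ is $\cF$-measurable. W.h.p., each other row averages $\asymp n_H/L$ actors, where $n_H=n\phi^{p/2}$. Note that $1/n_H\le\kappa/m$.

\begin{lemma}
The following hold w.h.p.
\begin{itemize}
\item[(i)] Each $W_l$ has entries at most $C/m$, column sums at most $1+\kappa$, and $\|W_l\|_F^2=M\{\int a^2+o(1)\}$. For $l\ne k$, $\|W_kW_l\|_F^2\le\kappa M$. Moreover, $\|\Delta^{-1}\|+\|(I-\lambda_{0l}W_l)^{-1}\|\le C$, and ${\rm abs}(R_l)$ has entries at most $C/m$ and bounded row and column sums.
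\item[(ii)] $\|\Pi\Pi^*-I\|\le\kappa$.
\item[(iii)] Every row satisfies $\|\Pi_{bj}W_k-\ha_j\Pi_{bj}\|+\|\Pi_{bj}R_k-\psi_j\Pi_{bj}\|\le CL^{-1/2}$.
\end{itemize}
Parts (ii) and (iii) also hold for $\Pi^0$.
\end{lemma}

\begin{proof}
(i) Condition on $Z_{li}$. By Bernstein's inequality and (\ref{small}),
\[
\sum_{s\ne i}a_\phi(Z_{li}-Z_{ls})=mf_l(Z_{li})\{1+O(\kappa)\},\qquad
\sum_{s\ne i}\frac{a_\phi(Z_{li}-Z_{ls})}{mf_l(Z_{ls})}=1+O(\kappa).
\]
These give the bounds on entries and column sums. Similarly, $\sum_{s\ne i}a_\phi(Z_{li}-Z_{ls})^2=mf_l(Z_{li})\{\int a^2+o(1)\}$, and $\sum_i1/f_l(Z_{li})=n\{1+o(1)\}$ in each period. This gives $\|W_l\|_F^2$. For $l\ne k$,
\[
(W_kW_l)_{ii'}\le\frac C{m^2}\sum_{s\ne i,i'}a_\phi(Z_{ki}-Z_{ks})a_\phi(Z_{ls}-Z_{li'})\prec\frac{n\phi^{2p}+1}{m^2}\le\frac\kappa m .
\]
The rows of $W_kW_l$ sum to one, so $\|W_kW_l\|_F^2\le\kappa M$. The row and column sums give $\|W_l\|\le1+\kappa$, and the remaining claims follow from Neumann series.

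(ii) The matrix $\Pi\Pi^*$ is block diagonal, with blocks of size $|\cJ|\le L^C$ and unit diagonal. By (\ref{flat}) and Bernstein's inequality, its off-diagonal entries are $\prec m^{-1/2}+\gamma$. For $\Pi^0$ the diagonal is $1+O(\kappa)$, and the same argument applies.

(iii) Let $b=(t,Q)$ and $\chi=\chi_j1_Q$. Put
\[
\zeta_s=\sum_{i>n_0,\ i\ne s}\frac{\chi(Z_{ki})a_\phi(Z_{ki}-Z_{ks})}{mf_k(Z_{ki})},\qquad
\chi^\circ(z)=\int a(x)\chi(z+\phi x)\,dx .
\]
The proof of (i) gives $\|\Pi_{bj}W_k-n_b^{-1/2}\zeta^\top\|\le\kappa$. Given $Z_{ks}$, the mean of $\zeta_s$ is $\{1+O(1/L)\}\chi^\circ(Z_{ks})$, and its deviation from the mean is $\prec m^{-1/2}$. The number of actors within distance $L^2\phi$ of $Q$ is $\prec m$. For all other actors, $\zeta_s$ and its mean are smaller than any power of $N$, by (C1). Thus the sum of squared deviations is $\prec1$.

Since $\int a(x)\chi_j(z+\phi x)\,dx=\ha_j\chi_j(z)$, we have
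\[
|\chi^\circ(z)-\ha_j\chi(z)|\le q(z):=\int a(x)\,|1_Q(z+\phi x)-1_Q(z)|\,dx .
\]
Here $0\le q\le1$ and $\int q\le Ch^{p-1}\phi\le Ch^p/L$. So w.h.p.\ $\sum_sq(Z_{ks})^2\le Cn_b/L$. The cube also contains at most $Cn_b/L$ reserved actors. Together these bounds prove the claim for $W_k$. The claim for $R_k$ follows from
\[
\Pi_{bj}R_k-\psi_j\Pi_{bj}=(1-\lambda_{0k}\ha_j)^{-1}(\Pi_{bj}W_k-\ha_j\Pi_{bj})(I-\lambda_{0k}W_k)^{-1}.
\]
For $\Pi^0$, repeat the argument with $n_0=0$ and with $n\pi_b$ in place of $n_b$.
\end{proof}

We next isolate the part of $Y$ explained by an actor's own attributes. In each period, let $\mu$ be the bounded solution of
\[
\mu(z)=g(z)+\sum_l\lambda_{0l}\mu_l(z_l),\qquad \mu_l(z_l)=E\{\mu(Z)\mid Z_l=z_l\}.
\]
It exists by contraction in the supremum norm, and $|\mu|\le C_0/\varsigma$. Since
\[
(1-\lambda_{0l})\mu_l(z_l)=\int\Big\{g(z)+\sum_{l'\ne l}\lambda_{0l'}\mu_{l'}(z_{l'})\Big\}\frac{f(z)}{f_l(z_l)}\,dz_{-l},
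\]
each $\mu_l$ is $\beta$-H\"older with constant $C\eta$. Define $y=\nu+\mu$ and $u_l=R_l(y-\mu_l)$.

\begin{lemma}
We have $\|u_l\|_\infty\prec m^{-1/2}$. W.h.p.,
\[
\|W_lY-\mu_l-u_l\|_\infty+\|Hu_l\|_\infty\le\kappa m^{-1/2}\ \text{ for all }l,\qquad
\|\Pi u_l\|_\infty\le\kappa\ \text{ for }l\ne k .
\]
The same statements hold if $\nu$ is replaced by zero in $Y$ and $u_l$.
\end{lemma}

\begin{proof}
We first prove a bound for weighted sums. Fix an actor $i$, and let $q_s$ be a bounded function of $(Z_s,Z_i)$ for each $s$. We claim that, for deterministic $x\ge1/N$,
\begin{equation}\label{dec}
\|{\rm abs}(R_l)^\top{\rm abs}(q)\|\prec x\ \text{ and }\ \|q\|_1\prec mx\quad\Longrightarrow\quad q^\top u_l\prec x .
\end{equation}
Write $v=y-\mu_l$, and condition on $Z_i$ and on the $l$-th attribute of all actors. Then $R_l$ is fixed and the pairs $(q_s,v_s)$ are independent. The $v_s$ have bounded moments of every order and are centered for $s\ne i$. In $\sum_{s,s'}q_s(R_l)_{ss'}v_{s'}$, the terms with $s'=i$ or $s'=s$ contribute $\prec x$.

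For the other terms we use the standard decoupling device (Vershynin, 2018, Section 6.1). Their sum is four times the average, over all sets $A$ of actors, of the sum restricted to $s\in A$ and $s'\notin A$. For fixed $A$, condition also on $(q_s)_{s\in A}$ and apply the Marcinkiewicz--Zygmund inequality. The $L^r$ norm of the restricted sum is at most $C_r$ times the $L^r$ norm of $\|{\rm abs}(R_l)^\top{\rm abs}(q)\|$. The latter variable is $\prec x$ and never exceeds $Cn$. As $r$ is arbitrary, Markov's inequality proves (\ref{dec}).

We apply (\ref{dec}) three times.
\begin{itemize}
\item A coordinate vector $q$, with $x=m^{-1/2}$, gives $\|u_l\|_\infty\prec m^{-1/2}$.
\item Let $q$ indicate the actors averaged in row $i$ of $H$. We may take $x=n_H^{1/2}+n_H/m$. Hence $(Hu_l)_i\prec n_H^{-1/2}+m^{-1}\le\kappa m^{-1/2}$.
\item Let $q_s=a_\phi(Z_{l'i}-Z_{l's})1\{s\ne i\}$ with $l'\ne l$, or let $q_s=\chi_j(Z_{ks})1\{s\in b\}$ with $k\ne l$. Under the conditioning above, $E|q_s|\le CL^pm/n$ for $s\ne i$. Hence $\|q\|_1\prec m$. By Bernstein's inequality and Lemma 1(i), the entries of ${\rm abs}(R_l)^\top{\rm abs}(q)$ are $\prec m/n+1/m$, and their sum is $\prec m$. So we may take $x=1+mn^{-1/2}\le\kappa m^{1/2}$. This gives $\|W_{l'}u_l\|_\infty\le\kappa m^{-1/2}$ and $\|\Pi u_l\|_\infty\le\kappa$.
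\end{itemize}

Now put $Y'=y+\sum_l\lambda_{0l}u_l$. By H\"older continuity, (C1) and (\ref{small}), $\|W_l\mu_l-\mu_l\|_\infty\le\kappa m^{-1/2}$. Since $u_l=W_l(y-\mu_l)+\lambda_{0l}W_lu_l$, we obtain, in the supremum norm,
\[
W_lY'=\mu_l+u_l+O(\kappa m^{-1/2}),\qquad \Delta Y'=\epsilon+O(\kappa m^{-1/2}).
\]
The absolute row sums of $\Delta^{-1}$ are at most $1/\varsigma$, so $\|Y-Y'\|_\infty\le\kappa m^{-1/2}$. This proves the remaining claim. The argument applies equally with $\nu=0$.
\end{proof}

Write $\delta=\lambda_0-\lambda$. Define $X_{bj}={\rm Re}\{\overline{(\Pi\nu)_{bj}}\,(\Pi u_k)_{bj}\}$ and $X'_{bj}=|(\Pi u_k)_{bj}|^2$.

\begin{lemma}
W.h.p., the truncation in $\tilde e$ is inactive for all $\lambda\in\Lambda$, and uniformly in $\lambda$, $b$ and $j$,
\begin{equation}\label{exp}
U_{bj}(\lambda)=U_{bj}(\lambda_0)+2\delta_kX_{bj}+\delta_k^2X'_{bj}+O(\kappa|\delta|).
\end{equation}
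The variables $U_{bj}(\lambda_0)$, $X_{bj}$ and $X'_{bj}$ are $\prec1$. With probability tending to one,
\begin{equation}\label{drift}
\sum_bX_{bj}=\sigma^2G\{\psi_j+O(L^{-1/2})\}\quad\text{for all }j\in\cJ .
\end{equation}
For each $j$ and $x>0$, $\Pr(\sum_bX'_{bj}>xG)\le C(\psi_j^2+1/L)/x+o(1)$.
\end{lemma}

\begin{proof}
Before truncation, $\tilde e(\lambda)=(I-H)(\epsilon+\sum_l\delta_lW_lY)$. Only the coordinates $i>n_0$ are used below.

Let $v$ be one of the functions $g,\mu_1,\ldots,\mu_d$. Then $(I-H)v(Z)=(I-H)v(\bar Z)+O(L\gamma)$. The first term is $\cF$-measurable and has entries $O(\rho^\beta)$. Apply Bernstein's inequality and (\ref{flat}) to that term, and (\ref{crude}) to the second. By (\ref{small}), both $(I-H)v$ and $\Pi(I-H)v$ have entries $O(\kappa)$.

Given the attributes, the Marcinkiewicz--Zygmund inequality gives $\|H\nu\|_\infty\prec n_H^{-1/2}$ and $\|\Pi\nu\|_\infty\prec1$. Together with Lemma 2 and (\ref{crude}), these bounds yield, entrywise,
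\begin{align*}
\tilde e(\lambda_0)&=\nu+O(\kappa),&\tilde e(\lambda)&=\tilde e(\lambda_0)+O(\kappa|\delta|),\\
\Pi\tilde e(\lambda_0)&=\Pi\nu+O(\kappa),&\Pi\tilde e(\lambda)&=\Pi\tilde e(\lambda_0)+\delta_k\Pi u_k+O(\kappa|\delta|).
\end{align*}
By (C4), $\|\nu\|_\infty\le L^2/2$ w.h.p., so truncation is inactive. Also $\|\Pi u_k\|_\infty\prec1$. The identity $U_{bj}=|(\Pi\tilde e)_{bj}|^2-n_b^{-1}\sum_{i\in b}\tilde e_i^2$ now gives (\ref{exp}) and the bounds $\prec1$.

Let $\Pi_j$ consist of the $G$ orthonormal rows $\Pi_{bj}$. Then
\[
\sum_bX_{bj}={\rm Re}\{\nu^\top\Pi_j^*\Pi_jR_k(\nu+\mu-\mu_k)\}.
\]
Given the attributes, its mean is $\sigma^2{\rm Re}\,{\rm tr}(\Pi_jR_k\Pi_j^*)$. By Lemma 1(iii), this equals $\sigma^2G\{\psi_j+O(L^{-1/2})\}$. Its conditional variance is at most $C\|\Pi_jR_k\|_F^2+C\|\Pi_jR_k(\mu-\mu_k)\|^2$, which is $\prec G$ by Lemma 2 with $\nu=0$. Chebyshev's inequality and a union bound over $\cJ$ give (\ref{drift}).

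Finally, condition on the $k$-th attribute of all actors. The entries of $y-\mu_k$ are then independent and centered. So the conditional mean of $\sum_bX'_{bj}$ is at most $C\|\Pi_jR_k\|_F^2$, which is at most $CG(\psi_j^2+1/L)$ w.h.p. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}
We have $\max_j|\sum_bU_{bj}(\lambda_0)|=O_p\{(|\cJ|G)^{1/2}\}$. If $I_k^->0$, then
\[
\sum_bU_b^\pm(\lambda_0)^2=\sigma^4MI_k^\pm\{1+o_p(1)\},
\]
and the variables $\xi^\pm=\sigma^{-2}(MI_k^\pm)^{-1/2}\sum_bU_b^\pm(\lambda_0)$ converge jointly to independent $N(0,1)$ variables.
\end{lemma}

\begin{proof}
By Lemma 3 we may omit the truncation. Condition on $\cF$ and on the errors of the reserved actors. The other actors, and hence the blocks, are independent. We have $\tilde e_i(\lambda_0)=\nu_i+\{g(Z_i)-g(\bar Z_i)\}+v_i$, where $v_i=g(\bar Z_i)-(H\epsilon)_i$ is now fixed. W.h.p., $\max_i|v_i|\le\kappa$.

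Put $x_{ij}=\tilde e_i(\lambda_0)\chi_j(Z_{ki})$, so that $x_{i,-j}=\bar x_{ij}$. By (\ref{flat}) and (C4),
\[
|Ex_{ij}|\le CL\gamma,\qquad Ex_{ij}\bar x_{ij'}=\sigma^21\{j=j'\}+O(\kappa),\qquad E|x_{ij}|^4\le C .
\]
Expand $U_{bj}=n_b^{-1}\sum_{i\ne i'}x_{ij}\bar x_{i'j}$ around the means $Ex_{ij}$. The constant term has size at most $Cn_bL^2\gamma^2\le\kappa M^{-1/2}$. The linear term has $L^4$ norm at most $Cn_b^{1/2}L\gamma\le\kappa$. The degenerate term has bounded $L^4$ norm by Burkholder's inequality. Pairing indices in this term gives
\[
{\rm cov}(U_{bj},U_{bj'})=\sigma^4\big(1\{j=j'\}+1\{j=-j'\}\big)+O(\kappa).
\]
The first claim follows from Chebyshev's inequality.

At $\lambda_0$ the weights in $U_b^\pm$ are $(\psi_j)_\pm$. They are even in $j$, and the two sets of weights have disjoint supports. By (\ref{riemann}), the sums $\sum_bU_b^\pm$ have means $o(M^{1/2})$, variances $\sigma^4M\{I_k^\pm+o(1)\}$ and covariance $o(M)$. Finally, $E(U_b^\pm)^4\le L^C$ and $G\ge N^c$. Lyapunov's theorem and Chebyshev's inequality give the remaining claims.
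\end{proof}

\subsection*{Appendix B: Proof of Theorem 1}

This proof does not use the lemmas. At $\lambda_0$ the residuals equal the errors. Fix $k$, and condition on the pairs $(Z_i,\epsilon_i)$ of the reserved actors and on the cubes of all other actors. The latter actors are independent, and those in one block are identically distributed. Within a period, $\tilde e_i$ is one fixed function of $(Z_i,\epsilon_i)$.

For nonrandom weights $w_j\ge0$, let $x_i$ be the real vector formed by the real and imaginary parts of $w_j^{1/2}\tilde e_i\chi_j(Z_{ki})$, $j\in\cJ$. Then $\|x_i\|\le B:=L^2(\sum_jw_j)^{1/2}$, and
\[
U_b:=\sum_jw_jU_{bj}(\lambda_0)=n_b^{-1}\sum_{i\ne i'\in b}x_i^\top x_{i'} .
\]
Ignore blocks with $n_b\le1$, and let $\bar x_b$ be the conditional mean of $x_i$ in block $b$. Hoeffding's decomposition is $U_b=\theta_b+V_b+D_b$, where
\[
\theta_b=(n_b-1)\|\bar x_b\|^2\ge0,\qquad V_b=\frac{2(n_b-1)}{n_b}\sum_{i\in b}\bar x_b^\top(x_i-\bar x_b),
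\]
and $D_b=n_b^{-1}\sum_{i\ne i'\in b}(x_i-\bar x_b)^\top(x_{i'}-\bar x_b)$.

The variables $V_b$ and $D_b$ are centered, and $EV_b^2\le4B^2\theta_b$. The variable $n_bD_b/2$ is a martingale sum whose $r$-th increment has $L^4$ norm at most $CB^2r^{1/2}$. Burkholder's inequality therefore gives $ED_b^4\le CB^8$. Put $\Theta=\sum_b\theta_b$ and $s^2=\sum_bED_b^2$, and regard $U$, $V$ and $D$ as vectors indexed by blocks. For $x>0$, Chebyshev's inequality gives
\begin{equation}\label{lin}
\Pr\Big(\Big|\sum_bV_b\Big|+z_\alpha\|V\|>\Theta/2+x\Big)\le\frac{CB^2\Theta}{(\Theta/2+x)^2}\le\frac{CB^2}x .
\end{equation}

{\sc Step I.} Take a single frequency with weight one, so that $B=L^2$. By (\ref{lin}) and Chebyshev's inequality,
\[
\Pr\Big(\sum_bU_b<-2x\Big)\le CB^2/x+CGB^4/x^2 .
\]
For $2x=L^{p+5}G^{1/2}$ this is $O(L^{-p-1})$. Since $|\cJ|\le C(L\log L)^p$, a union bound shows that $\Pr(\lambda_0\notin\cC)\to0$.

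{\sc Step II.} Take the weights of $U_b^+$ or $U_b^-$, so that $B\le L^C$. We have $|D_b|\le|U_b|+|V_b|+\min(\theta_b,|D_b|)$. Hence
\[
z_\alpha\|D\|\le z_\alpha\|U\|+z_\alpha\|V\|+z_\alpha(\Theta\|D\|_\infty)^{1/2}
\le z_\alpha\|U\|+z_\alpha\|V\|+\frac\Theta2+\frac{z_\alpha^2}2\|D\|_\infty .
\]
It follows that $\sum_bU_b+z_\alpha\|U\|$ is at least
\[
\Big(\frac\Theta2+\sum_bV_b-z_\alpha\|V\|\Big)-\frac{z_\alpha^2}2\|D\|_\infty+z_\alpha(\|D\|-s)+\Big(\sum_bD_b+z_\alpha s\Big).
\]
Let $x=G^{2/5}/4$. We bound the probability that each of these four terms is below $-x$.

For the first term, use (\ref{lin}). For the second and third, the bound on $ED_b^4$ gives $CGB^8/x^4$; for the third we use $(\|D\|-s)^2\le|\,\|D\|^2-s^2|$. For the fourth, apply Lindeberg's replacement argument to a function with values in $[0,1]$ that equals one below $-z_\alpha s-x$, vanishes on $[-z_\alpha s,\infty)$, and has third derivative $O(x^{-3})$. This gives the bound $\alpha+CGB^6/x^3$. Altogether,
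\[
\Pr\{S_k^\pm(\lambda_0)<0\}\le\alpha+L^CG^{-1/5}.
\]
Here $G\ge(L\phi)^{-p}\ge N^c$, and no constant depends on $\lambda_0$ or $\bP$. If $\lambda_0\in\cC$ and $S_k^-(\lambda_0)\ge0$, then $\lo_k\le\lambda_{0k}$. The upper bound is treated in the same way. \qed

\subsection*{Appendix C: Proof of Theorem 2}

{\sc Step I.} We show that, with probability tending to one,
\begin{equation}\label{loc}
\{\lambda:|\delta|\le G^{-1/2}\}\ \subset\ \cC\ \subset\ \{\lambda:|\delta|\le L^{p+6}G^{-1/2}\}.
\end{equation}
The first inclusion follows from (\ref{exp}), (\ref{drift}), Lemma 4 and $X'_{bj}\ge0$.

For the second, note that $\ha$ is continuous, equals one at zero, and takes a negative value. So for every small $s>0$ and each $k$, there are sequences $j_+,j_-\in\cJ$ with $\psi_{j_\pm}\to\pm s$. By Lemma 3, with probability at least $1-Cs^{1/2}-o(1)$, we have $\sum_bX'_{bj}\le s^{3/2}G$ at all these $2d$ frequencies.

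Given $\lambda\in\Lambda$, choose $k$ with $|\delta_k|=|\delta|$. Then choose $j\in\{j_+,j_-\}$ with $\delta_k\psi_j\le0$. Since $|\delta|\le2$, equations (\ref{exp}) and (\ref{drift}) give, for small $s$ and large $N$,
\[
\sum_b\{U_{bj}(\lambda)-U_{bj}(\lambda_0)\}\le-G|\delta|\{2\sigma^2s-2s^{3/2}-o(1)\}\le-\sigma^2sG|\delta| .
\]
If $\lambda\in\cC$, Lemma 4 now yields $|\delta|\le2L^{p+5}G^{-1/2}/(\sigma^2s)$. This is eventually below $L^{p+6}G^{-1/2}$. As $s$ is arbitrarily small, (\ref{loc}) follows.

{\sc Step II.} Fix $k$. The following estimates are uniform on the larger ball in (\ref{loc}). By Lemma 3,
\[
\sum_bU_{bj}(\lambda)=\sum_bU_{bj}(\lambda_0)+2\sigma^2G\delta_k\{\psi_j+O(L^{-1/2})\}+O(\kappa G^{1/2}).
\]
The weights at $\lambda$ differ from $(\psi_j)_\pm$ by $O(|\delta_k|)$. Replacing them by $(\psi_j)_\pm$ therefore changes $\sum_bU_b^\pm(\lambda)$ by $O_p(L^C)$. Using $\psi_\pm\psi=\pm\psi_\pm^2$ and (\ref{riemann}), we obtain
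\[
\sum_bU_b^\pm(\lambda)=\sum_bU_b^\pm(\lambda_0)\pm\sigma^2MI_k^\pm\delta_k\{1+o_p(1)\}+o_p(M^{1/2}).
\]
Lemma 3 also gives $U_b^\pm(\lambda)-U_b^\pm(\lambda_0)\prec G^{-1/2}$. So the square root in $S_k^\pm$ changes by $o_p(M^{1/2})$. By Lemma 4,
\[
\frac{S_k^\pm(\lambda)}{\sigma^2(MI_k^\pm)^{1/2}}=\xi^\pm+z_\alpha\pm(MI_k^\pm)^{1/2}\delta_k\{1+o_p(1)\}+o_p(1).
\]
The smaller ball in (\ref{loc}) has radius $G^{-1/2}\gg M^{-1/2}$. Hence
\[
(MI_k^-)^{1/2}(\lambda_{0k}-\lo_k)=z_\alpha+\xi^-+o_p(1),\qquad
(MI_k^+)^{1/2}(\up_k-\lambda_{0k})=z_\alpha+\xi^++o_p(1).
\]
Lemma 4 completes the proof. \qed

\subsection*{Appendix D: Proof of Theorem 3}

{\sc Step I.} For an even function $w$, let $V(w)=\Pi^{0*}\,{\rm diag}\{w(\omega_j)\}\,\Pi^0$. This matrix is real and symmetric. Put $F=W_k\Delta^{-1}$. We show that, w.h.p.,
\begin{equation}\label{frob}
\|F-V(\psi)\|_F^2=o(M).
\end{equation}
By Lemma 1, (\ref{riemann}) and Plancherel's identity, each of $\|W_k\|_F^2$, $\|V(\ha)\|_F^2$ and ${\rm tr}\{W_kV(\ha)\}$ equals $M\{\int a^2+o(1)\}$. Hence $\|W_k-V(\ha)\|_F^2=o(M)$.

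Next, Lemma 1(ii) shows that $V(\psi)\{I-\lambda_{0k}V(\ha)\}-V(\ha)$ has Frobenius norm $o(M^{1/2})$. So does $V(\psi)(I-\lambda_{0k}W_k)-W_k$, and therefore so does $V(\psi)-R_k$. Finally,
\[
F-R_k=(I-\lambda_{0k}W_k)^{-1}\sum_{l\ne k}\lambda_{0l}W_kW_l\Delta^{-1},
\]
and Lemma 1(i) gives (\ref{frob}). In the model with exogenous $N(0,\sigma^2)$ errors, the Fisher information for $\lambda_k$ given the attributes is $\|F+F^\top\|_F^2/2$. By (\ref{frob}) it equals $M\{I_k^++I_k^-+o(1)\}$, as stated in Section 2.1.

{\sc Step II.} Let $\lambda$ agree with $\lambda_0$ except that $\lambda_k=\lambda_{0k}-\delta$, where now $\delta=\pm\tau M^{-1/2}$. Given the attributes, observing $Y$ is equivalent to observing $e(\lambda)$. Under the true law, $e(\lambda)=(I+\delta F)\epsilon$. It is conditionally normal with mean $g+\delta Fg$ and covariance $\sigma^2\Sigma_1$, where $\Sigma_1=(I+\delta F)(I+\delta F)^\top$.

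If $d=1$ or $g$ is constant in each period, then $\mu=\mu_k$. Lemma 2 with $\nu=0$ then gives $\|Fg-\mu_k\|_\infty\le\kappa m^{-1/2}$, so $\|\delta(Fg-\mu_k)\|\to0$. We may thus replace the mean by $g+\delta\mu_k$, at a cost $o(1)$ in total variation.

We compare this law with a mixture of models that have coefficient $\lambda$. Keep the attribute densities, and take the errors to be $g_t(Z)+\delta\mu_k(Z_k)+g'_t(Z_k)+\nu$ with $\nu\sim N(0,\sigma^2)$. On block $b=(t,Q)$, set
\[
g_t'(z)=\sigma\sum_{j\in\cJ}\Big\{\frac{2(\delta\psi_j)_+}{n\pi_b}\Big\}^{1/2}\big\{\xi_{bj}\,{\rm Re}\,\chi_j(z)+\xi'_{bj}\,{\rm Im}\,\chi_j(z)\big\},\qquad z\in Q,
\]
with independent standard normal coefficients. Every value of the coefficients gives a law satisfying (S). Under the mixture, $e(\lambda)$ is conditionally normal with mean $g+\delta\mu_k$ and covariance $\sigma^2\Sigma_0$, where $\Sigma_0=I+2V\{(\delta\psi)_+\}$.

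{\sc Step III.} Both $\Sigma_0$ and $\Sigma_1$ tend to $I$ in spectral norm, and $\delta^2\|FF^\top\|_F\to0$. By (\ref{frob}),
\[
\big\|\Sigma_1-\Sigma_0+2V\{(\delta\psi)_-\}\big\|_F\to0 .
\]
Let $r_1,\ldots,r_N$ be the eigenvalues of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I$. Then, w.h.p., $\max_i|r_i|\to0$ and $\sum_ir_i^2\to2s^2$. Here $s^2=\tau^2I_k^-$ if $\delta>0$, and $s^2=\tau^2I_k^+$ if $\delta<0$. Under the mixture, the log likelihood ratio is distributed as
\[
\frac12\sum_i\Big\{\frac{r_i\xi_i^2}{1+r_i}-\log(1+r_i)\Big\},
\]
with independent standard normal $\xi_i$. It converges to $N(-s^2/2,s^2)$. Under the other law it converges to $N(s^2/2,s^2)$. The attributes have the same distribution under both laws, so these limits also hold unconditionally.

By the Neyman--Pearson lemma, an event with probability at most $\alpha+o(1)$ under the mixture has probability at most $\Phi(s-z_\alpha)+o(1)$ under the true law. By honesty, this applies to $\{\lo'_k>\lambda_k\}$ when $\delta>0$, and to $\{\up'_k<\lambda_k\}$ when $\delta<0$. This proves both inequalities. Attainment follows from Theorems 1 and 2. \qed

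\subsection*{Appendix E: Proof of Theorem 4}

Put $s=\|\lambda_0\|_1$. On $\mT^{pd}$ define
\[
K(z)=\phi^{-p}\sum_k\lambda_{0k}a_\phi(z_k),\qquad \tilde K=\sum_{r\ge1}K^{*r},\qquad \Gamma=2\tilde K+\tilde K*\tilde K,
\]
where $*$ is convolution. Each of these functions is even and nonnegative, with integral at most $Cs$ and supremum at most $Csn/m$. Each has nonnegative Fourier coefficients, because $\ha\ge0$ and $\lambda_{0k}\ge0$.

For a function $v$, let $[v]$ be the block diagonal matrix with zero diagonal and entries $v(Z_i-Z_{i'})/n$ within each period. Let $\mathcal E$ be the event that Lemma 1(i) holds and that $[K]$, $[\tilde K]$ and $[\Gamma]$ have row sums at most $C$. It holds w.h.p., uniformly in $\lambda_0$.

{\sc Step I.} We construct the mixture. The Fej\'er means of $\Gamma$ at zero are at most $\sup\Gamma$. Hence its nonnegative Fourier coefficients $\widehat\Gamma_j$ have sum at most $Csn/m$, and its Fourier series equals $\Gamma$ almost everywhere. Independently in each period, draw
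\[
g_t(z)=n^{-1/2}\sum_{j\in\mZ^{pd}}\widehat\Gamma_j^{1/2}\{\xi_{tj}\cos(2\pi j^\top z)+\xi'_{tj}\sin(2\pi j^\top z)\}
\]
with independent standard normal coefficients. Almost surely, the series converges for almost every $z$. Take $\lambda=0$, uniform attributes and errors $g_t(Z)+N(0,1)$. This is a mixture of laws satisfying (S). Given the attributes, $Y$ is $N(0,\Sigma_0)$, where
\[
\Sigma_0=I+[\Gamma]+c_NI\succeq I,\qquad 0\le c_N\le Cs/m .
\]
Under $(\lambda_0,\bP^0)$, $Y$ is conditionally $N(0,\Sigma_1)$ with $\Sigma_1=\Delta^{-1}\Delta^{-\top}$.

{\sc Step II.} We compare the covariances. For $v,w\in\{K,\tilde K\}$,
\begin{equation}\label{prod}
E\big\|[v][w]-[v*w]\big\|_F^2\le Cs^2N/m^2 .
\end{equation}
Indeed, given $Z_i$ and $Z_{i'}$ with $i\ne i'$, the $(i,i')$ entry of $[v][w]$ is a sum of $n-2$ independent terms. Its mean is $(1-2/n)[v*w]_{ii'}$, and $|[v*w]_{ii'}|\le Cs/m$. Its expected conditional variance is at most $n^{-3}\int v^2\int w^2\le Cs^2/(nm^2)$. Each diagonal entry has second moment at most $Cs^2/m^2$. Summing over entries gives (\ref{prod}).

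Let ${\rm deg}_{ki}=\sum_{i'\ne i}a_\phi(Z_{ki}-Z_{ki'})$ and $B=I-\Delta$. Then
\[
B-[K]=\sum_k\lambda_{0k}\,{\rm diag}(1-{\rm deg}_{ki}/m)\,W_k .
\]
We have $E(1-{\rm deg}_{ki}/m)^2\le C/m$, and on $\mathcal E$ the rows of $W_k$ have squared norm at most $C/m$. Thus $E\{\|B-[K]\|_F^21_{\mathcal E}\}\le Cs^2N/m^2$. Since $\tilde K=K+K*\tilde K$,
\begin{align*}
\Delta(I+[\tilde K])-I&=([K]-B)(I+[\tilde K])+[K*\tilde K]-[K][\tilde K],\\
(I+[\tilde K])^2-\Sigma_0&=[\tilde K]^2-[\tilde K*\tilde K]-c_NI .
\end{align*}
On $\mathcal E$, the matrices $\Delta$, $\Delta^{-1}$ and $[\tilde K]$ have bounded spectral norms. The first identity therefore controls $\Delta^{-1}-(I+[\tilde K])$, and hence $\Sigma_1-(I+[\tilde K])^2$, in Frobenius norm. With the second identity and (\ref{prod}), we obtain
\[
E\{\|\Sigma_1-\Sigma_0\|_F^21_{\mathcal E}\}\le Cs^2N/m^2 .
\]
On $\mathcal E$, the eigenvalues of $\Sigma_0$ and $\Sigma_1$ lie in a fixed compact subset of $(0,\infty)$. So the conditional Kullback--Leibler divergence is at most $C\|\Sigma_1-\Sigma_0\|_F^2$. By Pinsker's and Jensen's inequalities, the total variation distance between the two laws of $(Z,Y)$ is at most $CsN^{1/2}/m+\Pr(\mathcal E^c)$. The mean of $\varphi$ under the mixture is at most $\sup_{\bP}E_{0,\bP}\varphi$, which proves the theorem. \qed

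\section*{References}
\begin{description}
\item Auerbach, E. (2022). ``Identification and estimation of a partially linear regression model using network data,'' \textit{Econometrica}, 90, 347--365.
\item Bartlett, M.~S. (1964). ``The spectral analysis of two-dimensional point processes,'' \textit{Biometrika}, 51, 299--311.
\item Fan, X., Lan, W., Zou, T. and Tsai, C.-L. (2022). ``Mutual influence regression model,'' arXiv preprint, May 2022. Published in \textit{Statistica Sinica} (2024), 34, 1723--1743. Section numbers and estimates quoted here refer to the preprint.
\item Graham, B.~S. (2008). ``Identifying social interactions through conditional variance restrictions,'' \textit{Econometrica}, 76, 643--660.
\item Guan, Y., Page, G.~L., Reich, B.~J., Ventrucci, M. and Yang, S. (2023). ``Spectral adjustment for spatial confounding,'' \textit{Biometrika}, 110, 699--719.
\item Hayes, A. and Levin, K. (2024). ``Minimax rates for the linear-in-means model reveal an identifiability-estimability gap,'' arXiv:2410.10772.
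\item Hutter, M. (2022). ``Testing independence of exchangeable random variables,'' arXiv:2210.12392.
\item Jochmans, K. (2023). ``Peer effects and endogenous social interactions,'' \textit{Journal of Econometrics}, 235, 1203--1214.
\item Johnsson, I. and Moon, H.~R. (2021). ``Estimation of peer effects in endogenous social networks: control function approach,'' \textit{Review of Economics and Statistics}, 103, 328--345.
\item Kingman, J.~F.~C. (1978). ``Uses of exchangeability,'' \textit{Annals of Probability}, 6, 183--197.
\item Lee, L.~F. (2004). ``Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models,'' \textit{Econometrica}, 72, 1899--1925.
\item Lee, L.~F. (2007). ``Identification and estimation of econometric models with group interactions, contextual factors and fixed effects,'' \textit{Journal of Econometrics}, 140, 333--374.
\item Manski, C.~F. (1993). ``Identification of endogenous social effects: the reflection problem,'' \textit{Review of Economic Studies}, 60, 531--542.
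\item McFowland, E. and Shalizi, C.~R. (2023). ``Estimating causal peer influence in homophilous social networks by inferring latent locations,'' \textit{Journal of the American Statistical Association}, 118, 707--718.
\item Qu, X. and Lee, L.~F. (2015). ``Estimating a spatial autoregressive model with an endogenous spatial weight matrix,'' \textit{Journal of Econometrics}, 184, 209--232.
\item Shalizi, C.~R. and Thomas, A.~C. (2011). ``Homophily and contagion are generically confounded in observational social network studies,'' \textit{Sociological Methods \& Research}, 40, 211--239.
\item Ver Steeg, G. and Galstyan, A. (2013). ``Statistical tests for contagion in observational social network studies,'' \textit{Proceedings of AISTATS}; arXiv:1211.4889.
\item Vershynin, R. (2018). \textit{High-Dimensional Probability}, Cambridge: Cambridge University Press.
\item Wang, W.~W. and Jadbabaie, A. (2025). ``Weak identification in peer effects estimation,'' arXiv:2508.04897.
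\end{description}

\end{document}
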